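# Essential Solutions to Hybrid Systems with Measurable Inputs: Existence, Compactness and an Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system driven by a given measurable input may have no nontrivial solution, even when its flow and jump sets cover the whole space. The cause is the way jumps read the input, and we determine how they must read it instead. For hybrid inclusions with the usual regularity, we define essential solutions, whose jumps use one-sided essential values of the input. Among concepts that impose the flow conditions almost everywhere and read the input by a system-independent rule, this is the only one that guarantees existence, is closed under limits, ignores null sets and reads only limits of actual samples. For any given locally essentially bounded input, we characterize by tangent cones when solutions exist within a closed set from all of its points. If the flow map has linear growth, complete solutions exist for all such inputs as soon as they exist for all piecewise constant ones. By contrast, we give a system with polyhedral data that, under pointwise reading, has a complete solution from the origin for every Lebesgue measurable input if and only if the continuum hypothesis fails.

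## 1 Introduction

Noise and disturbances enter the triggering conditions of reset controllers [1] and event-triggered controllers [2]. These signals are functions of ordinary time, and usually one knows only that they are measurable and bounded. Without inputs, hybrid inclusions have a mature theory [3]: solutions exist under a tangent cone condition, and limits of solutions are solutions. The second property underlies robustness and recent work on simulation and stochastic approximation [4]. One would like to keep both properties when inputs are present.

Inputs have been added to hybrid inclusions in two ways:

(i) as hybrid signals, whose values at jumps are specified separately from their values during flows [5, 6, 7]; or

(ii) as functions $w$ of ordinary time, fixed in advance, with a jump at time $t$ using the value $w(t)$ [8].

The second setting is the natural one for noise. In it, Heemels, Postoyan, Bernard, Scheres and Sanfelice [8] define e- and ae-solutions and characterize their existence by trajectory-dependent conditions. They give sufficient tangent cone conditions when the part of the input entering the flow set is continuous, and a margin condition when it is only measurable. They also show that a scalar system whose flow and jump sets cover the space can have no nontrivial solution. Their remedies are to enlarge the overlap of the two sets or to admit only piecewise continuous, right-continuous inputs. A subsequent application to impact mechanics assumes continuous inputs [9].

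We keep both the system and the class of inputs, and change what a jump reads. An *essential solution* jumps with a value that the input approaches on sets of positive measure just before or just after the jump time. For data satisfying the standard conditions SA1 below, we prove the following.

- **Existence.** For any given input, two tangent cone conditions are necessary and sufficient for existence within a closed set from all of its points (Theorem 4.1). Under linear growth of the flow map, complete solutions exist from a given state for all inputs once they do for step inputs (Theorem 4.3). For existence within a closed set from all of its points, constant inputs suffice, and the solutions can be chosen causally (Corollary 4.2, Proposition 4.4).
- **Compactness.** On bounded hybrid time intervals, bounded sequences of solutions have subsequences converging to solutions. This persists under vanishing errors in the dynamics and in the sampling of the input (Theorem 3.2).
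- **Uniqueness of the concept.** Suppose the flow conditions are imposed almost everywhere and jumps read the input by a system-independent rule. Then existence and closedness under limits force every essential solution to be admitted. Two further requirements exclude all other arcs (Theorem 5.1).
- **An obstruction for pointwise reading.** For an explicit system with at most ten jumps, the existence of a complete e- or ae-solution from the origin for every measurable input is equivalent to the failure of the continuum hypothesis (Theorem 6.1). If ZFC is consistent, no criterion in terms of tangent cones or barrier functions can therefore be proved to characterize this property.

Several ingredients come from earlier work. Clarke and Vinter used essential values at the switching times of optimal multiprocesses [10], and discarding null sets is the idea behind Filippov solutions [11]. Our compactness argument follows the pattern of [3], and Corollary 3.3 is modeled on the treatment of Hermes solutions in [12]. The polygonal construction in Section 4 is standard in viability theory. The use of one tangency condition at all times and a sharper one at almost all times is due to Bothe [13]; see also [14, 15]. Section 6 uses a classical coloring lemma, usually attributed to Erdős and Hajnal (see [16]). A dependence on the continuum hypothesis was found earlier in learning theory [17].

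**Notation:** We write $\mathbb N=\{0,1,\dots\}$, $\mathbb B(A,\epsilon)$ for the closed $\epsilon$-neighborhood of a set or point $A$, $\operatorname{con}$ for the convex hull, and $T_S(x)$ for the Bouligand tangent cone. For a set-valued map, $F(x,A):=\bigcup_{\omega\in A}F(x,\omega)$. An *input* is an element of $\mathcal L_W$, the set of Lebesgue measurable, locally essentially bounded functions $\mathbb R_{\ge0}\to W$. A *version* of $w$ is an input equal to $w$ almost everywhere. A *step input* is right-continuous and piecewise constant, with finitely many discontinuities on bounded intervals. We call $t$ a *Lebesgue point* if $h^{-1}\int_t^{t+h}|w(s)-w(t)|\,ds\to0$ as $h\downarrow0$. Almost every $t$ is one.

## 2 Solution concepts

### 2.1 Systems and hybrid arcs

We consider systems $\mathcal H=(C,F,D,G,W)$ given by

$$
\begin{cases}\dot x\in F(x,w) & (x,w)\in C,\\ x^+\in G(x,w) & (x,w)\in D,\end{cases}\tag{1}
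$$

where $\emptyset\ne W\subseteq\mathbb R^{n_w}$ and $C,D\subseteq\mathbb R^{n_x}\times W$.

**Standing Assumption 1 (SA1).** *The sets $W$, $C$ and $D$ are closed. The maps $F$ and $G$ are outer semicontinuous, locally bounded and nonempty-valued on $C$ and $D$, respectively. The values of $F$ are convex.*

We set $F=\emptyset$ outside $C$ and $G=\emptyset$ outside $D$. Thus $v\in F(x,\omega)$ includes the constraint $(x,\omega)\in C$, and likewise for $G$. Both maps have closed graphs and send compact sets to compact sets. Moreover, for compact $S$ and $\epsilon>0$,

$$
F(U)\subseteq\mathbb B(F(S),\epsilon)\quad\text{for some neighborhood $U$ of $S$.}\tag{2}
$$

Hybrid arcs are as in [3, 8]. For an arc $\phi$, let $I^j:=\{t:(t,j)\in\operatorname{dom}\phi\}$. Its jump times are $t_1\le t_2\le\cdots$, and $t_0:=0$, so the $j$th jump leads from $\phi(t_j,j-1)$ to $\phi(t_j,j)$. The arc is *nontrivial* if its domain has more than one point, *complete* if its domain is unbounded, and *$t$-complete* if its domain is unbounded in $t$. It is *compact* if its domain has the form $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$. Its *truncation* at $(T,J)\in\operatorname{dom}\phi$ is its restriction to $t\le T$, $j\le J$.

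When comparing arcs, we extend $\phi(\cdot,j)$ continuously by constants outside $I^j$. Compact arcs $\phi_k$ *converge* to a compact arc $\phi$ if they eventually have the same number $J$ of jumps as $\phi$, $t_j^k\to t_j$ for $j\le J+1$, and $\phi_k(\cdot,j)\to\phi(\cdot,j)$ uniformly for $j\le J$. Complete arcs $\phi_k$ converge to a complete arc $\phi$ if each truncation of $\phi$ is a limit of truncations of the $\phi_k$.

### 2.2 Definitions

We first isolate the part of a solution concept that specifies what the jumps may read.

**Definition 1.** A *record* is a finite sequence $r=((t_1,\omega_1),\dots,(t_J,\omega_J))$ in $\mathbb R_{\ge0}\times W$ with $t_1\le\dots\le t_J$. It *explains* a compact arc $\phi$ if $t_1,\dots,t_J$ are the jump times of $\phi$ and

$$\phi(t_j,j)\in G(\phi(t_j,j-1),\omega_j),\qquad j=1,\dots,J.$$

A *reading rule* $R$ assigns to each $w\in\mathcal L_W$ a set $R(w)$ of records that contains the empty record and all initial segments of its members. An arc $\phi$ is an *$R$-solution* for $w$ if

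**(S1)** for each $j$, $\dot\phi(t,j)\in F(\phi(t,j),w(t))$ for almost all $t\in I^j$;

**(S2)** each truncation of $\phi$ is explained by a record in $R(w)$.

The *pointwise rule* $R_{\rm pt}$ admits the records with $\omega_j=w(t_j)$. Its solutions are the ae-solutions of [8]. The e-solutions of [8] are the ae-solutions with $(\phi(t,j),w(t))\in C$ for all $t\in\operatorname{int}I^j$.

**Definition 2.** The set $A_w^+(t)$ of *right essential values* of $w$ at $t$ consists of the points $\omega$ such that

$$\{s\in(t,t+\epsilon):|w(s)-\omega|<\epsilon\}$$

has positive measure for every $\epsilon>0$. The set $A_w^-(t)$ is defined likewise with $(t-\epsilon,t)\cap\mathbb R_{\ge0}$, so that $A_w^-(0)=\emptyset$.

A record is *essential* for $w$ if there are signs $\sigma_j\in\{-,+\}$ such that $\omega_j\in A_w^{\sigma_j}(t_j)$ and, among entries with the same time, no $+$ precedes a $-$. The essential records form a reading rule $R_{\rm es}$. Its solutions are the *essential solutions*.

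The definition depends only on the equivalence class of $w$. At a discontinuity of a piecewise continuous input, jumps may read first the left limit and then the right limit. Every value read is bounded in norm by $\operatorname{ess\,sup}|w|$.

### 2.3 Basic properties

We drop the subscript $w$ when no confusion can arise.

**Lemma 2.1.** *Let $w\in\mathcal L_W$.*

*(i) The sets $A^\pm(t)$ are compact subsets of $W$, uniformly bounded for bounded $t$, and $A^+(t)\ne\emptyset$. For each $\epsilon>0$, $w(s)\in\mathbb B(A^+(t),\epsilon)$ for almost all $s$ in some interval $(t,t+\delta)$. At Lebesgue points, $w(t)\in A^+(t)$.*

*(ii) Let $(t_k,\omega_k)\to(t,\omega)$ with $\omega_k\in A^-(t_k)\cup A^+(t_k)$. If all $t_k>t$, then $\omega\in A^+(t)$. If all $t_k<t$, then $\omega\in A^-(t)$.*

*(iii) The essential records of a given length form a closed set.*

*(iv) For each essential record and each $\epsilon>0$, there are $0\le a_1<b_1<\dots<a_J<b_J$ such that $[a_j,b_j]\subset(t_j-\epsilon,t_j+\epsilon)$ and each set $\{s\in(a_j,b_j):|w(s)-\omega_j|<\epsilon\}$ has positive measure.*

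*Proof.* (i) Boundedness, inclusion in $W$ and the last claim are immediate from the definition. Each $\omega\notin A^+(t)$ has an open neighborhood that $w$ avoids almost everywhere on some interval $(t,t+\delta)$. Hence $A^+(t)$ is closed, and the same argument applies to $A^-(t)$. By a finite cover, any compact set disjoint from $A^+(t)$ is avoided in this sense.

Let $B$ be a closed ball containing almost all values of $w$ on $[t,t+1]$. Since $B$ is not avoided, $A^+(t)\neq\emptyset$. The set $\{\omega\in B:\operatorname{dist}(\omega,A^+(t))\ge\epsilon\}$ is avoided, which gives the remaining claim.

(ii) Suppose $t_k>t$ and let $\epsilon>0$. For large $k$, the open set $(t,t+\epsilon)\times\{\omega':|\omega'-\omega|<\epsilon\}$ contains $(t_k,\omega_k)$. It therefore contains $(s,w(s))$ for a set of $s$ of positive measure. The other case is symmetric.

(iii) Let essential records $r^k$ converge to $r$. Along a subsequence, their signs $\sigma_j$ do not depend on $k$, and for each $j$ one of the relations $t_j^k<t_j$, $t_j^k=t_j$, $t_j^k>t_j$ holds for all $k$. Give the $j$th entry of $r$ the sign $-$, $\sigma_j$ or $+$, respectively. By (i) and (ii), $\omega_j$ lies in the corresponding set.

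Suppose $t_j=t_{j+1}$ and entry $j$ receives $+$. Then either $t_{j+1}^k>t_{j+1}$, or $t_j^k=t_{j+1}^k=t_j$ and $\sigma_j=\sigma_{j+1}=+$. In both cases entry $j+1$ receives $+$.

(iv) Shrink $\epsilon$ so that distinct times in the record have disjoint $\epsilon$-neighborhoods. Treat the entries with time $t$ and sign $+$ from last to first. For any $b_j\in(t,t+\epsilon)$, the set $\{s\in(t,b_j):|w(s)-\omega_j|<\epsilon\}$ has positive measure. So does its part in $(a_j,b_j)$ for some $a_j>t$. Continue with $b_{j-1}\in(t,a_j)$. The entries with sign $-$ are placed symmetrically to the left of $t$. They precede the entries with sign $+$, so the intervals are correctly ordered. ∎

Call $w$ *regular* if $w(t)\in A^+_w(t)$ for all $t$. Right-continuous inputs are regular, and by Lemma 2.1(i) every input has a regular version.

**Proposition 2.2.** *(i) For regular $w$, every ae-solution is an e-solution and an essential solution. For continuous $w$, the three concepts coincide.*

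*(ii) An essential solution for $w$ with pairwise distinct jump times is an e-solution for some version of $w$.*

*Proof.* Under (S1), continuity of $\phi(\cdot,j)$ and closedness of $C$ give $(\phi(t,j),\omega)\in C$ for all $t\in\operatorname{int}I^j$ and $\omega\in A^+(t)$. Item (i) follows, since $R_{\rm pt}(w)\subseteq R_{\rm es}(w)$ for regular $w$, with equality for continuous $w$. For (ii), take a regular version and redefine it at each jump time as a value that explains that jump. ∎

The version in (ii) depends on the solution. In general no single version restores existence.

**Example 2.1.** Consider the system of [8, Example 3.2], with $W=[-0.2,0.2]$:

$$
\begin{cases}\dot x=x & |x+w|\le1,\\ x^+=-w & |x+w|\ge1.\end{cases}\tag{3}
$$

Let $w$ alternate between $0.2$ and $-0.2$ on the intervals $[2^{-i-1},2^{-i})$. No flow is possible from $\pm0.9$. A pointwise jump from $0.9$ requires $w(0)\ge0.1$, and one from $-0.9$ requires $w(0)\le-0.1$. Every version thus leaves one of these states without a nontrivial ae-solution. Since $A^+(0)=\{-0.2,0.2\}$, essential solutions can jump from both.

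## 3 Limits of solutions

The next assumption is used only where stated.

**Assumption 3.1.** *For each bounded $B\subseteq W$ there is $c$ such that $|v|\le c(1+|x|)$ for all $x$ and all $v\in F(x,B)$.*

**Definition 3.** Inputs $w_k$ *approximate* $w$ if $w_k\to w$ in $L^1$ on bounded intervals, and there are $\delta_k\to0$ and nondecreasing maps $\theta_k:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that, for almost all $t$,

$$
|\theta_k(t)-t|\le\delta_k,\qquad w_k(t)\in\mathbb B\big(A_w^+(\theta_k(t)),\delta_k\big).\tag{4}
$$

This covers $w_k=w$, uniformly vanishing errors and vanishing time shifts. By (4), the $w_k$ are uniformly essentially bounded on bounded intervals.

To allow errors in the dynamics, let $\rho_F$ be the minimum of $1$ and the distance to the graph of $F$, and define $\rho_G$ likewise. For a compact arc $\phi$ and a record $r$ whose times are the jump times of $\phi$, the *defect* is

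$$
\Delta(\phi,w,r):=\sum_{j=0}^J\int_{I^j}\rho_F\big(\phi(t,j),w(t),\dot\phi(t,j)\big)dt+\sum_{j=1}^J\rho_G\big(\phi(t_j,j-1),\omega_j,\phi(t_j,j)\big).
$$

Flows are handled by a form of the classical convergence theorem [18].

**Lemma 3.1.** *Let $z_k:[a,b]\to\mathbb R^{n_x}$ have a common Lipschitz constant and converge uniformly to $z$. If $w_k\to w$ in $L^1$ and $\int_a^b\rho_F(z_k,w_k,\dot z_k)\,dt\to0$, then $\dot z(t)\in F(z(t),w(t))$ for almost all $t$.*

*Proof.* Along a subsequence, $w_k\to w$ and $\rho_F(z_k,w_k,\dot z_k)\to0$ almost everywhere. For almost all $t$, every cluster point of the bounded sequence $\dot z_k(t)$ then lies in $F(z(t),w(t))$. So this set is nonempty, and its distance to $\dot z_k(t)$ tends to zero. Since $\dot z_k\to\dot z$ weakly in $L^2$, Mazur's lemma gives convex combinations of the tails of $(\dot z_k)$ converging to $\dot z$ almost everywhere. The claim follows because $F$ has closed convex values. ∎

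**Theorem 3.2.** *Let $w_k$ approximate $w$.*

*(i)* **[compact arcs]** *Let $\phi_k$ be compact arcs with uniformly bounded domains, ranges and Lipschitz constants during flow. Suppose $\Delta(\phi_k,w_k,r_k)\to0$ for some $r_k\in R_{\rm es}(w_k)$. Then a subsequence converges to an essential solution for $w$.*

*(ii)* **[complete solutions]** *Under Assumption 3.1, let $\phi_k$ be complete essential solutions for $w_k$ with bounded initial states. Then a subsequence converges to a complete essential solution for $w$.*

For exact solutions, the Lipschitz bound in (i) follows from the other two bounds and SA1.

*Proof.* (i) We may assume that all $r_k=((t_j^k,\omega_j^k))_j$ have the same length $J$. Lemma 2.1(iv), applied to $w_k$, gives times $s_1<\dots<s_J$ at which (4) holds and

$$|s_j-t_j^k|<1/k,\qquad |w_k(s_j)-\omega_j^k|<1/k.$$

Thus the times and values of $r_k$ are within $1/k+\delta_k$ of those of a record $((\theta_k(s_j),\omega_j'))_j$ with $\omega_j'\in A_w^+(\theta_k(s_j))$. This record is essential for $w$, with all signs $+$. By Lemma 2.1(i) and (iii), a subsequence of $(r_k)$ converges to some $r\in R_{\rm es}(w)$.

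By the Arzelà–Ascoli theorem, a further subsequence of $(\phi_k)$ converges to a compact arc $\phi$. The graph of $G$ is closed, so $r$ explains $\phi$. Lemma 3.1, applied on compact subintervals of $\operatorname{int}I^j$, gives (S1).

(ii) Gronwall's inequality and local boundedness of $G$ bound the $\phi_k$ and their derivatives uniformly on each set $\{t+j\le N\}$. Put $t_j^k=\infty$ if $\phi_k$ has fewer than $j$ jumps. Along a diagonal subsequence, $t_j^k\to t_j\in[0,\infty]$ for all $j$, and $\phi_k(\cdot,j)$ converges locally uniformly whenever $t_j<\infty$.

Restrict these limits to $[t_j,t_{j+1}]\cap\mathbb R$ to obtain an arc $\phi$. It has either infinitely many jumps or an unbounded last interval, so it is complete. Its truncation at $(T,J)$ is the limit of the truncations of $\phi_k$ at $(T_k,J)$, where $T_k$ is the point of $[t_J^k,t_{J+1}^k]$ nearest to $T$. By (i), each truncation is an essential solution. ∎

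This gives a description of essential solutions that does not mention essential values.

**Corollary 3.3.** *A compact arc $\phi$ is an essential solution for $w$ if and only if the following holds for every version $\tilde w$ of $w$: $\phi$ is a limit of uniformly Lipschitz compact arcs $\phi_k$ with $\Delta(\phi_k,\tilde w,r_k)\to0$, where $r_k\in R_{\rm pt}(\tilde w)$.*

*Proof.* For sufficiency, take a regular version and apply Theorem 3.2(i).

For necessity, let an essential record explain $\phi$, and let $L$ be a Lipschitz constant of $\phi$. Given $\epsilon>0$, Lemma 2.1(iv) yields $s_1<\dots<s_J$ with $|s_j-t_j|<\epsilon$ and $|\tilde w(s_j)-\omega_j|<\epsilon$. Put $s_0=0$ and $s_{J+1}=\max\{s_J,t_{J+1}\}$. Let $\phi_\epsilon(\cdot,j)$ be the extended function $\phi(\cdot,j)$ restricted to $[s_j,s_{j+1}]$. Each flow term of the defect is at most $2\epsilon$, each jump term is at most $(2L+1)\epsilon$, and $\phi_\epsilon\to\phi$. ∎

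Every input is approximated by its own samples.

**Lemma 3.4.** *Let $w\in\mathcal L_W$, $k\ge1$ and $E_i=[i/k,(i+1)/k)$. There are $s_i\in E_i$ and $\omega_i\in A^+(s_i)$ with*

$$
\int_{E_i}|\omega_i-w(t)|\,dt\le k\int_{E_i}\int_{E_i}|w(s)-w(t)|\,dt\,ds.\tag{5}
$$

*For any such choices, the step inputs $w_k$ equal to $\omega_i$ on $E_i$ approximate $w$.*

*Proof.* The right-hand side of (5) is an average over $s\in E_i$. So (5) holds with $\omega_i=w(s_i)$ for a set of $s_i$ of positive measure, and we take a Lebesgue point in that set. Condition (4) holds with $\delta_k=1/k$ and $\theta_k=s_i$ on $E_i$. For $N\in\mathbb N$, summing (5) gives

$$
\int_0^N|w_k-w|\,dt\le2k\int_0^{1/k}\int_0^N|w(t+u)-w(t)|\,dt\,du,\tag{6}
$$

which tends to zero by continuity of translation in $L^1$. ∎

**Remark 3.1.** Suppose instead that the $s_i$ are independent and uniform in $E_i$, and $\omega_i=w(s_i)$. Then (4) holds almost surely, and (6) bounds the mean of $\int_0^N|w_k-w|\,dt$. This integral is a sum of $Nk$ independent terms of size $O(1/k)$. By Hoeffding's inequality and the Borel–Cantelli lemma, it tends to zero almost surely. Theorem 3.2 therefore applies almost surely to sample-and-hold implementations with random sampling times.

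## 4 Existence and completeness of essential solutions

### 4.1 A given input

Fix $w\in\mathcal L_W$ and a closed set $X\subseteq\mathbb R_{\ge0}\times\mathbb R^{n_x}$. A *solution in $X$ from $(a,\xi)$* is an essential solution $\phi$ for the input $w(a+\cdot)$ with $\phi(0,0)=\xi$ and $(a+t,\phi(t,j))\in X$ on its domain. Such a solution cannot begin with a jump at the points of

$$
X_w:=\big\{(t,x)\in X:\ \big(\{t\}\times G(x,A^+(t))\big)\cap X=\emptyset\big\}.
$$

Consider the following trajectory-independent conditions.

**(T1)** For all $(t,x)\in X_w$, $\ \big(\{1\}\times\operatorname{con}F(x,A^+(t))\big)\cap T_X(t,x)\ne\emptyset$.

**(T2)** For almost all $t$ and all $x$ with $(t,x)\in X_w$, $\ \big(\{1\}\times F(x,w(t))\big)\cap T_X(t,x)\ne\emptyset$.

**Theorem 4.1.** *There is a nontrivial solution in $X$ from every point of $X$ if and only if (T1) and (T2) hold. In that case, every solution in $X$ extends within $X$ to one that is complete or escapes to infinity in finite time. Under Assumption 3.1, the extension is complete.*

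*Proof. Necessity.* A nontrivial solution in $X$ from $(a,\xi)\in X_w$ begins with a flow. Write it as a Lipschitz function $z$ on an interval $[a,a+\eta]$. Let $v$ be a cluster point of $h^{-1}\int_a^{a+h}\dot z\,ds$ as $h\downarrow0$. Then $(1,v)\in T_X(a,\xi)$.

For each $\epsilon>0$, (2) and Lemma 2.1(i) give $\dot z(s)\in\mathbb B(F(\xi,A^+(a)),\epsilon)$ for almost all $s>a$ near $a$. Hence $v$ lies in the compact set $\operatorname{con}F(\xi,A^+(a))$, which proves (T1).

If $a$ is a Lebesgue point, (2) gives $\dot z(s)\in\mathbb B(F(\xi,w(a)),\epsilon)$ outside a set of right density zero at $a$. Since $\dot z$ is bounded, $v\in F(\xi,w(a))$. This proves (T2).

*Sufficiency.* From $X\setminus X_w$ a jump is available, so let $(a,\xi)\in X_w$. The key fact is that $X_w$ is open to the right in $X$: for some $\eta>0$,

$$
X\cap\big([a,a+\eta]\times\mathbb B(\xi,\eta)\big)\subseteq X_w.\tag{7}
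$$

Otherwise there are $(t_k,x_k)\to(a,\xi)$ with $t_k\ge a$, together with $\omega_k\in A^+(t_k)$ and $g_k\in G(x_k,\omega_k)$ such that $(t_k,g_k)\in X$. Along a subsequence, $\omega_k\to\omega$ and $g_k\to g$. Lemma 2.1 gives $\omega\in A^+(a)$. Also $g\in G(\xi,\omega)$ and $(a,g)\in X$, contradicting $(a,\xi)\in X_w$.

Let $M$ bound $F$ on $\mathbb B(\xi,\eta)\times\bigcup_{t\le a+\eta}A^+(t)$, and put $b=a+\eta/(M+1)$. Fix $\epsilon\in(0,1)$. Choose an open set $O$ of measure less than $\epsilon$ containing every time that is not a Lebesgue point or is exceptional in (T2).

We build a polygon from $(a,\xi)$ with nodes in $X$ and speed at most $M+1$. By (7), each node $(t,x)$ with $t<b$ lies in $X_w$. At such a node, take a velocity $v$ from (T1) if $t\in O$, and from (T2) otherwise. In both cases $|v|\le M$. By tangency, there are arbitrarily small $h>0$ and vectors $v'$ with $|v'-v|<\epsilon$ and $(t+h,x+hv')\in X$. Choose such a point as the next node, with $h\le\min\{\epsilon,b-t\}$ and

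$$
[t,t+h]\subset O\ \text{ if }t\in O,\qquad\int_t^{t+h}|w(s)-w(t)|\,ds\le\epsilon h\ \text{ if }t\notin O.
$$

Continue by transfinite recursion. At limit ordinals take the limit of the earlier nodes, which exists by the speed bound and lies in $X$. The times increase strictly, so $b$ is reached after countably many steps, and the intervals $[t,t+h)$ partition $[a,b)$.

The resulting function $z_\epsilon$ is $(M+1)$-Lipschitz, and its graph lies within $(M+2)\epsilon$ of $X$. Steps starting in $O$ have total length less than $\epsilon$. On any other step,

$$\rho_F(z_\epsilon(s),w(s),v')\le|z_\epsilon(s)-x|+|w(s)-w(t)|+|v'-v|.$$

Therefore

$$\int_a^b\rho_F(z_\epsilon,w,\dot z_\epsilon)\,ds\le\epsilon+(M+3)(b-a)\epsilon.$$

Let $\epsilon\to0$. The Arzelà–Ascoli theorem and Lemma 3.1 give a flow on $[a,b]$ that starts at $\xi$, satisfies (S1) and has its graph in $X$.

*Extension.* The union of a chain of solutions in $X$ is a solution in $X$, since (S2) concerns only truncations. By Zorn's lemma, any solution in $X$ has an extension $\phi$ that is maximal among solutions in $X$.

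The arc $\phi$ is not compact. Otherwise we could append a flow or a jump with a right essential value, and appending an entry with sign $+$ keeps a record essential. So if $\phi$ is not complete, its last interval is $[t_J,T)$ with $T<\infty$.

Suppose $|\phi(t,J)|\not\to\infty$ as $t\uparrow T$. Then the arc visits a fixed ball at times arbitrarily close to $T$. Its speed is bounded in a larger concentric ball, so it eventually stays there and has a limit at $T$. Adding this limit contradicts maximality. Thus $\phi$ escapes to infinity, which Gronwall's inequality excludes under Assumption 3.1. ∎

No continuity of the input and no overlap of $C$ and $D$ are required. The step that fails for pointwise reading is (7): the absence of a jump at time $a$ then says nothing about later times.

### 4.2 All inputs

For a time-independent set, existence for all inputs reduces to a family of systems without inputs.

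**Corollary 4.2 [all initial states in a closed set].** *Let Assumption 3.1 hold and let $K\subseteq\mathbb R^{n_x}$ be closed. The following are equivalent.*

*(a) For each constant input and each $\xi\in K$, there is a nontrivial solution from $\xi$ with range in $K$.*

*(b) For each $(x,\omega)\in K\times W$, $G(x,\omega)\cap K\ne\emptyset$ or $F(x,\omega)\cap T_K(x)\ne\emptyset$.*

*(c) For each $w\in\mathcal L_W$ and each $\xi\in K$, there is a complete essential solution from $\xi$ with range in $K$.*

*In particular, if $C\cup D=\mathbb R^{n_x}\times W$, then (c) holds with $K=\mathbb R^{n_x}$, and all maximal essential solutions are complete.*

*Proof.* Take $X=\mathbb R_{\ge0}\times K$, so that $(1,v)\in T_X(t,x)$ exactly when $v\in T_K(x)$. Condition (b) is (T1) for all constant inputs, so (a) implies (b).

Assume (b) and let $(t,x)\in X_w$. Then $F(x,\omega)\cap T_K(x)\ne\emptyset$ for every $\omega\in A^+(t)$. By Lemma 2.1(i), this gives (T1) and (T2), and Theorem 4.1 gives (c). Clearly (c) implies (a). If $C\cup D=\mathbb R^{n_x}\times W$, then (b) holds for $K=\mathbb R^{n_x}$, and the extension statement of Theorem 4.1 applies to all solutions. ∎

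For a single initial state, step inputs suffice.

**Theorem 4.3 [one initial state].** *Let Assumption 3.1 hold, let $X$ be closed and let $(0,\xi)\in X$. If every step input admits a complete essential solution in $X$ from $(0,\xi)$, then so does every $w\in\mathcal L_W$. If the former solutions have at least $T_d>0$ units of time between consecutive jumps, with $T_d$ independent of the input, then the latter can be chosen with the same property.*

*Proof.* Approximate $w$ by step inputs using Lemma 3.4, and apply Theorem 3.2(ii) to the corresponding solutions. The initial state, membership in $X$ and the inequalities $t_{j+1}-t_j\ge T_d$, $j\geq1$, pass to the limit. ∎

By Proposition 2.2(i), the hypothesis can be checked with e-solutions. Existence of complete solutions established for càdlàg inputs, as in [8, Section 4], thus carries over to all measurable inputs under SA1 and Assumption 3.1.

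### 4.3 Causality and $t$-completeness

The set $A^+(t)$ depends on $w$ immediately after $t$. The next result shows that no look-ahead of positive length is needed in Corollary 4.2.

**Proposition 4.4.** *Let Assumption 3.1 and condition (b) of Corollary 4.2 hold, and fix $\xi\in K$. One can assign to each input $w$ a complete essential solution $\phi_w$ from $\xi$ with range in $K$ such that $\phi_w$ and $\phi_{w'}$ agree for $t<T$ whenever $w=w'$ almost everywhere on $[0,T]$.*

*Proof.* For each $(x,\omega)\in K\times W$, fix a complete solution $\psi_{x,\omega}$ in $K$ from $x$ for the constant input $\omega$. In Lemma 3.4, choose $(s_i,\omega_i)$ as a function of the equivalence class of $w|_{E_i}$.

Starting at time $i/k$ from its current state $x$, let $\phi_w^k$ follow $\psi_{x,\omega_i}$ until time $(i+1)/k$ is first reached, or forever if that time is never reached. This defines a complete ae-solution for the step input $w_k$, hence an essential solution. Its part with $t<T-1/k$ depends only on the class of $w|_{[0,T]}$.

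In the proof of Theorem 3.2(ii), take all limits along one free ultrafilter on $\mathbb N$, the same for all $w$. There are countably many limits, each in a compact metric space, so they are also attained along a common subsequence. The limit $\phi_w$ is therefore a complete essential solution in $K$. Agreement for $t<T$ passes to the limit. ∎

We make no measurability claim for $w\mapsto\phi_w$. Complete solutions may also be Zeno, and on compact sets there is an exact test for this.

**Proposition 4.5.** *Let $K$ and $W$ be compact. The following are equivalent.*

*(a) For every input, every complete essential solution with range in $K$ is $t$-complete.*

*(b) For some $N$, there are no $x_0,\dots,x_N\in K$ with $x_j\in G(x_{j-1},W)$ for $j=1,\dots,N$.*

*(c) There are $N$ and $T_d>0$ such that, for every input, the jump times of every essential solution with range in $K$ satisfy $t_{j+N}-t_j\ge T_d$.*

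*Proof.* If (b) fails, compactness gives an infinite chain $x_j\in G(x_{j-1},\omega_j)$ in $K$. Take $w$ constant on each interval $[2^{-i-1},2^{-i})$, visiting each point of a countable dense subset of $W$ infinitely often. Then $A^+(0)=W$, and the chain is a complete essential solution with domain $\{0\}\times\mathbb N$. Hence (a) implies (b).

Take $N$ as in (b). If (c) fails for this $N$, there are solutions in $K$ with $N$ consecutive jumps in time intervals of vanishing length. Since $F$ is bounded on $K\times W$, the displacements between these jumps vanish. A convergent subsequence of states and values yields a chain excluded by (b). Finally, (c) clearly implies (a). ∎

**Example 4.1.** System (3) satisfies $C\cup D=\mathbb R\times W$ and Assumption 3.1. By Corollary 4.2, its maximal essential solutions are complete for all initial states and all measurable inputs. After a jump $|x|\le0.2$, and the next jump requires $|x|\ge0.8$. Consecutive jumps are therefore at least $\ln4$ apart, and all maximal solutions are $t$-complete.

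## 5 Characterization of the solution concept

We now show that Definition 2 is forced by four requirements on a reading rule $R$. The set $W$ is fixed, and systems range over all state dimensions and all data satisfying SA1.

**(P1) Existence.** If $C\cup D=\mathbb R^{n_x}\times W$ and Assumption 3.1 holds, there is a complete $R$-solution for every initial state and every input.

**(P2) Closedness.** For each system and input, a limit of compact $R$-solutions is an $R$-solution.

**(P3) Insensitivity to null sets.** For each system, all versions of an input have the same $R$-solutions.

**(P4) Fidelity.** Each record in $R(w)$ is a limit of records in $R_{\rm pt}(w)$.

Properties (P1) and (P2) hold for systems without inputs [3], and (P3) holds for differential inclusions with inputs. Property (P4) says that, up to arbitrarily small errors, jumps read values that the input takes, in the order in which it takes them.

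**Theorem 5.1.** *Let $R$ be a reading rule.*

*(i) If $R$ satisfies (P1) and (P2), then $R_{\rm es}(w)\subseteq R(w)$ for all $w$.*

*(ii) If $R$ satisfies (P3) and (P4), then $R(w)\subseteq R_{\rm es}(w)$ for all $w$.*

*(iii) $R$ satisfies (P1)–(P4) if and only if $R=R_{\rm es}$.*

*Proof.* First consider the system $\dot x=0$, $x^+=w$ with $C=D=\mathbb R^{n_w}\times W$. For a record $r$, let $\phi_r$ be the arc from $0$ that jumps to $\omega_j$ at time $t_j$, is constant between jumps and ends with its last jump. It is an $R$-solution for $w$ exactly when $r\in R(w)$, and $r_k\to r$ implies $\phi_{r_k}\to\phi_r$. Hence (P2) implies that $R(w)$ is closed, and (P3) implies that $R(w)$ is the same for all versions of $w$.

(i) Let $r\in R_{\rm es}(w)$ and $\epsilon>0$, and take $a_j,b_j$ from Lemma 2.1(iv). We construct a system whose complete solutions must read $r$ to within $\epsilon$. Its state is $(\tau,q)\in\mathbb R^2$. Define the open sets

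$$U_j=(a_j,b_j)\times\big(j-\tfrac43,\,j-\tfrac23\big)\times\{\omega:|\omega-\omega_j|<\epsilon\},\qquad j=1,\dots,J,$$

and let

$$C=(\mathbb R^2\times W)\setminus\bigcup_jU_j,\qquad D=(\mathbb R^2\times W)\cap\bigcup_j\overline{U_j}.$$

The dynamics are $(\dot\tau,\dot q)=(1,0)$ and $(\tau^+,q^+)=(\tau,q+1)$. By (P1), there is a complete $R$-solution $\phi$ for $w$ from the origin, and necessarily $\phi(t,j)=(t,j)$.

By the form of $D$, the arc has at most $J$ jumps. Its $j$th jump occurs in $[a_j,b_j]$ and reads a value within $\epsilon$ of $\omega_j$. Suppose it has only $j-1<J$ jumps. Being complete, it then flows with $q=j-1$ throughout $(a_j,b_j)$. By Lemma 2.1(iv), $(\phi,w)$ lies in $U_j$, and so outside $C$, on a set of positive measure. This contradicts (S1).

Thus $\phi$ has exactly $J$ jumps, and $R(w)$ contains a record whose times and values are within $\epsilon$ of those of $r$. Since $R(w)$ is closed, $r\in R(w)$.

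(ii) Let $\tilde w$ be a regular version of $w$. By (P3), (P4) and Lemma 2.1(iii),

$$R(w)=R(\tilde w)\subseteq\overline{R_{\rm pt}(\tilde w)}\subseteq R_{\rm es}(\tilde w)=R_{\rm es}(w).$$

(iii) The rule $R_{\rm es}$ satisfies (P1) by Corollary 4.2, (P2) by Theorem 3.2(i), (P3) by definition, and (P4) by Lemma 2.1(iv). Uniqueness follows from (i) and (ii). ∎

**Remark 5.1.** None of the four properties can be dropped. For $W=[0,1]$, each of the following rules differs from $R_{\rm es}$ and satisfies all but the property indicated:

- only the empty record (P1);
- the essential records with all signs $+$ (P2);
- the closure of $R_{\rm pt}(w)$ (P3);
- all records (P4).

The second rule satisfies (P1) because the proof of Theorem 4.1 uses only right essential values. The last two satisfy (P1) because they contain $R_{\rm es}$. For compact $W$, any rule with closed sets $R(w)$ satisfies (P2), by the last paragraph of the proof of Theorem 3.2(i).

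## 6 Pointwise reading and the continuum hypothesis

One might still prefer e- or ae-solutions and look for a criterion, however elaborate, to replace Theorem 4.3. We show that ordinary analysis cannot supply one. The continuum hypothesis (CH) is the statement $|\mathbb R|=\aleph_1$.

**Theorem 6.1.** *There is a system satisfying SA1, with $W=[0,1]$ and $n_x=22$, whose flow map is constant, whose jump map is affine, and whose flow and jump sets are finite unions of closed rational polyhedra. Its solutions from the origin have at most ten jumps, and the following hold.*

*(i) Every Borel input admits a complete e-solution from the origin.*

*(ii) Every $w\in\mathcal L_W$ admits a complete e-solution from the origin if and only if CH fails. The same holds for ae-solutions. Under CH, there is an almost everywhere continuous input for which no ae-solution from the origin goes beyond $t=7$.*

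*(iii) Every $w\in\mathcal L_W$ admits a complete essential solution from the origin.*

A *rectangle* is a set $\{x_1,x_2\}\times\{y_1,y_2\}$ with $x_1\ne x_2$ and $y_1\ne y_2$. We include the short proof of the classical fact that we need.

**Lemma 6.2.** *Every Borel map $\chi:[0,1]^2\to\mathbb N$ is constant on some rectangle. The same holds for every map $\chi:[0,1]^2\to\mathbb N$ if and only if CH fails.*

*Proof.* If $\chi$ is Borel, some level set $E$ has positive measure. Write $E_x$ and $E^y$ for its sections and $\lambda$ for Lebesgue measure. Then

$$\iint\lambda(E_{x_1}\cap E_{x_2})\,dx_1dx_2=\int\lambda(E^y)^2\,dy>0,$$

so $E$ contains a rectangle.

Suppose CH fails, and fix $S\subset[0,1]$ of cardinality $\aleph_1$. For each $y$, there are distinct $x_1,x_2\in S$ and $n\in\mathbb N$ with $\chi(x_1,y)=\chi(x_2,y)=n$. There are only $\aleph_1$ triples $(x_1,x_2,n)$, so two different values of $y$ share one. This gives a rectangle.

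Suppose CH holds, and identify $[0,1]$ with the set of countable ordinals. For each $\alpha$, choose an injection $e_\alpha:\{\beta:\beta\le\alpha\}\to\mathbb N$, and put

$$\chi(\alpha,\beta)=e_{\max\{\alpha,\beta\}}(\min\{\alpha,\beta\}).$$

Given a rectangle, assume by symmetry that $x_1$ is the largest of its four coordinates. Then $\chi(x_1,y_1)=e_{x_1}(y_1)\ne e_{x_1}(y_2)=\chi(x_1,y_2)$. ∎

*Proof of Theorem 6.1. The system.* Let $Q\subset(\mathbb R^2)^{10}$ consist of all orderings of ten pairs

$$
(x_i,u_i),\quad(y_l,v_l),\quad(4+u_i+2v_l,\ c_{il}),\quad(2+d,\ p),\quad(2+d/2,\ p'),\qquad i,l\in\{1,2\},
$$

where all parameters lie in $[0,1]$ and satisfy both of the following conditions:

**(Q1)** $d=1$ or $p\ge1/2$;

**(Q2)** $p'\le1/2$, or else

$$
|x_1-x_2|\ge d,\qquad|y_1-y_2|\ge d,\qquad\max_{i,l}c_{il}\le2\min_{i,l}c_{il}.\tag{8}
$$

The set $Q$ is a finite union of compact rational polyhedra. The two pairs involving $d$ serve to express $x_1\neq x_2$ and $y_1\ne y_2$ by closed conditions.

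The state is $(\tau,q,m)$, where $\tau$ is a clock, $q$ is a counter and $m=(m_1,\dots,m_{10})\in(\mathbb R^2)^{10}$ is a memory. The dynamics are

$$
\begin{cases}(\dot\tau,\dot q,\dot m)=(1,0,0) & \tau\le7\ \text{ or }\ (q=10,\ m\in Q),\\ (\tau^+,q^+,m^+)=\big(\tau,\ q+1,\ (m_2,\dots,m_{10},(\tau,w))\big) & q\le9.\end{cases}\tag{9}
$$

The flow set is closed and does not constrain the input, so e- and ae-solutions coincide.

Call $w$ *accepted* if some ten points of its graph, with repetitions allowed, form an element of $Q$. An ae-solution from the origin that passes $t=7$ has stored such points in its memory, so $w$ is then accepted. Conversely, if $w$ is accepted, the ten points have times in $[0,7]$. Jumping at those times in order and then flowing forever gives a complete e-solution.

*Borel inputs, and all inputs when CH fails.* We distinguish two cases.

Suppose first that $w(2+2^{-n})\le1/2$ for some $n\ge1$. Take the least such $n$ and put $d=2^{1-n}$. Then $p=w(2+d)$ and $p'=w(2+d/2)$ satisfy (Q1) and (Q2). Choose $x_i,y_l$ arbitrarily and read the remaining parameters from $w$. Thus $w$ is accepted.

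Suppose now that $w(2+2^{-n})>1/2$ for all $n\ge1$. Put

$$c(x,y)=w\big(4+w(x)+2w(y)\big).$$

Define $\chi(x,y)=0$ if $c(x,y)=0$, and $\chi(x,y)=n\ge1$ if $c(x,y)\in(2^{-n},2^{1-n}]$. If $w$ is Borel, so is $\chi$. Hence, if $w$ is Borel or CH fails, Lemma 6.2 gives a rectangle on which $\chi$ is constant. Choose $d=2^{-n}$, $n\geq 1$, smaller than both of its sides, and read the remaining parameters from $w$. Then (Q1) and (8) hold, so $w$ is accepted. This proves (i) and one direction of (ii).

*A rejected input under CH.* Let $\chi$ be constant on no rectangle. For each $x\in[0,1]$, fix a binary expansion $x=\sum_{n\ge1}\beta_n(x)2^{-n}$, and put

$$h(x)=\sum_{n\ge1}\beta_n(x)5^{-n}.$$

The function $h$ is increasing. The number $h(x)+2h(y)$ has base-five digits $\beta_n(x)+2\beta_n(y)\in\{0,1,2,3\}$. Expansions with these digits are unique, and the numbers having one form a compact null set $Z$. Thus $(x,y)\mapsto h(x)+2h(y)$ maps $[0,1]^2$ injectively into $Z$. Define

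$$
w(t)=\begin{cases}h(t) & t\in[0,1],\\ 1 & t\in(2,3],\\ 4^{-\chi(x,y)} & t=4+h(x)+2h(y),\\ 0 & \text{otherwise.}\end{cases}
$$

This function is continuous outside the union of a countable set and $4+Z$. In particular, $w\in\mathcal L_W$.

Suppose $w$ is accepted. Since $w(2)=0$, (Q1) forces $d>0$. Then $p'=1$, so (8) holds, and the $x_i,y_l$ form a rectangle. The four numbers $c_{il}=4^{-\chi(x_i,y_l)}$ are within a factor of two of each other, so they are equal. This contradicts the choice of $\chi$ and completes the proof of (ii).

Finally, step inputs are Borel and regular. Item (iii) therefore follows from (i), Proposition 2.2(i) and Theorem 4.3. ∎

**Corollary 6.3.** *Assume ZFC is consistent. The statement that (9) has a complete e-solution from the origin for every $w\in\mathcal L_W$ is independent of ZFC. Moreover, it is not provably equivalent in ZFC to any sentence of second-order arithmetic.*

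*Proof.* We use two standard facts [19, Chapter VII]. First, if ZFC is consistent, so is ZFC together with the negation of CH. Second, forcing with countable partial functions from $\aleph_1$ to $\mathbb R$ makes CH true and adds no real numbers.

Apply this forcing to a model in which CH fails. By Theorem 6.1(ii), the statement changes from true to false. Sentences of second-order arithmetic quantify only over integers and reals, so their truth values do not change. ∎

Sequences, closed sets and continuous functions are coded by real numbers. The corollary therefore excludes any exact criterion formulated through tangent cones, closed invariant sets or continuous barrier functions. It concerns the existence of *some* complete solution from one state, and does not conflict with the sufficient conditions of [8].

## 7 Conclusions

For hybrid inclusions satisfying SA1, exactly one reading rule has properties (P1)–(P4). Its solutions admit a necessary and sufficient tangent cone test for existence within a closed set, for each measurable input. Under linear growth, existence of complete solutions for step inputs extends to all measurable inputs. With pointwise reading, the corresponding question for all inputs can depend on the continuum hypothesis.

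Essential solutions need not be unique for a given initial state and input, and the characterization does not cover concepts that alter the flow condition (S1). A natural next question is when the causal solution map of Proposition 4.4 can be chosen measurable, as random inputs would require.
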